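\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{test}{Test Procedure}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\textbf{An Asymptotically Greatest Monotone Multiple Testing Procedure under Arbitrary Gaussian Dependence}}
\author{Claude}
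\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One vector of jointly normal statistics is observed, its correlation matrix is unknown, and each mean is tested against a positive alternative. We determine asymptotically the largest rejection set that a symmetric monotone procedure can have under family-wise error rate (FWER) control. It is given by the largest equicorrelated cutoff that is compatible with the lower tail of the data. With a margin that vanishes as the cutoff grows, this rule controls the FWER for every correlation matrix and every number of hypotheses. Conversely, at every data vector with a large cutoff, no symmetric monotone procedure rejects more than that margin below it, even if the procedure need only be valid under equicorrelation. Equicorrelation is therefore asymptotically least favourable for the whole class. We also find the largest FWER that the class can attain under block correlation, and the asymptotically greatest $k$-FWER procedure for every $k$.
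\end{abstract}

\section{Introduction}

The multiplicity correction that a family of tests needs depends on how the test statistics are correlated. When only one vector of statistics is available, its correlation matrix cannot be estimated. The analyst then usually either guards against the worst case or assumes a model with few parameters. The first course can lose much power, and the second can lose error control.

The most studied model is equicorrelation. \citet{DeyBhandari} showed that the FWER of the Bonferroni method tends to zero there, and \citet{Dey} extended this to step-down procedures. \citet{DattaDey} found a cutoff whose FWER tends to the nominal level, together with a plug-in version for an unknown common correlation. They named general correlation structures as an open direction. \citet{HiltunenRho} gave another plug-in rule for exchangeable statistics, and \citet{DattaDey2} treated weak dependence. For arbitrary correlation, \citet{JinKeWang} and \citet{Mulgund} study the worst case for a fixed cutoff. A fixed cutoff must cover independence, so it is at least $\sqrt{2\log n}-o(1)$.

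This leaves two questions. What is the best that a data-dependent procedure can do when nothing is known about the correlations? And how much does validity under equicorrelation say about validity in general?

We answer both for symmetric monotone procedures, a class that contains the usual stepwise methods. We define an explicit function $\hat c(x)$ of the data and prove the following, for large values of $\hat c$.
\begin{itemize}
\item Rejecting above $\hat c+\hat c^{-1/4}$ controls the FWER under \emph{every} correlation matrix (Theorem~\ref{valid}).
\item A symmetric monotone procedure that controls the FWER under \emph{equicorrelation} never rejects below $\hat c-\hat c^{-1/4}$ (Theorem~\ref{optimal}).
\end{itemize}
The second statement holds at each data vector. Thus one procedure is asymptotically best in the class simultaneously for all correlation matrices with a growing null maximum, all alternatives and all the usual notions of power.

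Monotonicity is a classical restriction in optimality theory. \citet{LRS} use it to obtain maximin properties of stepwise procedures, and \citet{GordonSalzman} show that Holm's procedure is the greatest monotone step-down procedure for arbitrarily dependent $p$-values. Learning about the null statistics from the lower tail is also an established idea \citep{BarberCandes,CDRV}, although the usual mirror threshold fails under equicorrelation \citep{Zhang}.

Our proof rests on a new inequality that bounds the maximum of a Gaussian vector by its lower order statistics (Proposition~\ref{key}). The closest probabilistic result that we know is due to \citet{Chen}. Answering a question of \citet{DEZ}, it shows that equicorrelated fields are extremal for the moderate deviation exponent of the maximum. We need a sharp bound at fixed probability levels, jointly for the two tails, with no reference to the dimension.

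Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:proc} defines the procedure. Its optimality is the subject of Section~\ref{sec:power}. Sections~\ref{sec:block} and~\ref{sec:k} treat block structures and the $k$-FWER, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The level $\alpha\in(0,1/2)$ is fixed, and
\[
z=\Phi^{-1}(1-\alpha),\qquad b(t)=\sqrt{2\log t}\quad(t\ge1).
\]
The entries of $x\in\R^n$ in increasing order are $x_{(1)}\le\dots\le x_{(n)}$, and $\I=\{1,\dots,n\}$.

\section{Preliminaries}\label{sec:prelim}

We observe $X=\mu+Z$, where $Z\sim N(0,\Sigma)$ and $\Sigma$ is an unknown, possibly singular, correlation matrix. The hypotheses are
\[
\mathrm{H}_{0i}:\mu_i=0\quad\text{vs}\quad \mathrm{H}_{1i}:\mu_i>0,\qquad i\in\I .
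\]
Let $\I_0$ and $\I_1$ be the sets of true and false nulls, with sizes $n_0$ and $n_1$. A procedure is a measurable map $R$ that assigns a rejection set $R(x)\subseteq\I$ to each $x\in\R^n$. Its $k$-FWER is $\Prob(|R(X)\cap\I_0|\ge k)$, and its FWER is the case $k=1$.

\begin{definition}
A procedure is \emph{symmetric} if permuting $x$ permutes $R(x)$ in the same way. It is \emph{monotone} if $x\le x'$ coordinatewise implies $R(x)\subseteq R(x')$. Let $\mathcal M_n$ be the class of symmetric monotone procedures whose FWER is at most $\alpha$ for all $\mu\in[0,\infty)^n$ and all equicorrelated $\Sigma$ with common correlation $\rho\in[0,1)$.
\end{definition}

The class $\mathcal M_n$ contains the Bonferroni, \v{S}id\'ak, Holm, Hochberg and Hommel procedures. It also contains every closed testing procedure built symmetrically from monotone local tests that are valid under equicorrelation.

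Our starting point is the following result of \citet{DattaDey}.

\begin{theorem}\label{old}
Under equicorrelation $\rho\in(0,1)$, with $n_0/n\to p_0>0$, the FWER of the cutoff
\[
c_n(\alpha,\rho)=\sqrt{1-\rho}\;\Phi^{-1}(1-1/n)+\sqrt\rho\,z
\]
tends to $\alpha$.
\end{theorem}

They estimate $\rho$ from the differences $X_{2i-1}-X_{2i}$, and obtain the same limit when $n_1\max_i\mu_i^2\,\log n=o(n)$. The plug-in rule depends heavily on the model. Suppose that $\mu=0$ and that the pairs $(X_{2i-1},X_{2i})$ are independent, each with correlation $\rho$. The estimated cutoff is then asymptotic to $\sqrt{1-\rho}\,b(n)$, while $\max_iX_i/b(n)\to1$ in probability. The FWER tends to one.

\section{Proposed Procedure}\label{sec:proc}

Consider $N$ equicorrelated null statistics whose common factor takes its upper $\alpha$-quantile $z$. The largest is close to $\sqrt\rho\,z+\sqrt{1-\rho}\,b(N)$, which is $c_N(\alpha,\rho)+o(1)$. For $l=o(N)$, the $l$-th smallest is close to $\sqrt\rho\,z-\sqrt{1-\rho}\,b(N/l)$. We guard against exactly those pairs $(N,\rho)$ for which the observed lower tail is at least this low.

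\begin{definition}
A pair $(N,\rho)\in\{1,\dots,n\}\times[0,1]$ is \emph{compatible} with $x\in\R^n$ if
\begin{equation}\label{compat}
x_{(l)}\le\sqrt\rho\,z-\sqrt{1-\rho}\;b(N/l)\qquad\text{for } l=1,\dots,N .
\end{equation}
Put
\[
\hat c(x)=\max\Big\{\sqrt{1-\rho}\;b(N)+\sqrt\rho\,z:\ (N,\rho)\text{ is compatible with }x\Big\},
\]
with $\hat c(x)=z$ if no pair is compatible.
\end{definition}

If some pair is compatible, then so is $(1,1)$. Hence $\hat c\ge z$. Raising or deleting entries of $x$ can only lower $\hat c(x)$.

\begin{test}\label{test1}
Fix $A\ge1$ and let $T(c)=\max(c,A)+\max(c,A)^{-1/4}$. For each $i\in\I$, reject $\mathrm H_{0i}$ if $X_i>T(\hat c(X))$.
\end{test}

Since $T$ is nondecreasing, this procedure is symmetric and monotone. We denote it by $R^\star$. Our first main result is that it is valid under any correlation.

\begin{theorem}\label{valid}
There is a constant $A_0$, depending only on $\alpha$, with the following property. If $A\ge A_0$, then Test Procedure~\ref{test1} has FWER at most $\alpha$ for every $n$, every correlation matrix $\Sigma$ and every $\mu$.
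\end{theorem}

From now on $A\ge A_0$ is fixed. The next result shows that the guarantee is attained in the setting of Theorem~\ref{old}, with no sparsity assumption and no bound on the means.

\begin{theorem}\label{exact}
Let $Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_i$, where $\rho\in(0,1)$ and $W,\xi_1,\xi_2,\dots$ are independent $N(0,1)$ variables. If $\liminf n_0/n>0$, then
\[
\hat c(X)=c_n(\alpha,\rho)+\sqrt\rho\,(z-W)+o_P(1),
\]
and the FWER of Test Procedure~\ref{test1} tends to $\alpha$.
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{valid} uses only that $X_i\le Z_i$ for $i\in\I_0$. It therefore covers the composite nulls $\mu_i\le0$ and arbitrary non-null statistics. To avoid the constant $A_0$, one may take $A=\max(1,\log\log n)$. Then Theorem~\ref{valid} holds for all large $n$, uniformly in $(\mu,\Sigma)$, and Theorem~\ref{exact} is unchanged.
\end{remark}

\section{Power Analysis}\label{sec:power}

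Two simple bounds give the scale of the cutoff. By the Cauchy--Schwarz inequality, $\hat c\le(2\log n+z^2)^{1/2}$, which is the Bonferroni cutoff plus $o(1)$. By \eqref{compat} with $l=1$, we have $\hat c(X)\le\max\{z,\,2z+\max_i(-Z_i)\}$. So the cutoff follows the actual size of the noise maximum, which can be far below $b(n)$.

Our second main result says that $\hat c$ cannot be lowered anywhere.

\begin{theorem}\label{optimal}
The constant $A_0$ can be chosen so that the following also holds. For every $n$, every $R\in\mathcal M_n$ and every $x\in\R^n$ with $\hat c(x)\ge A_0$,
\[
R(x)\subseteq\big\{i:\ x_i>\hat c(x)-\hat c(x)^{-1/4}\big\}.
\]
\end{theorem}

In particular, every member of $\mathcal M_n$ pays the term $\sqrt\rho\,(z-W)$ of Theorem~\ref{exact} for not knowing $\rho$. Theorem~\ref{valid} shows that not knowing the rest of $\Sigma$ costs asymptotically nothing more.

\begin{corollary}\label{transfer}
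Consider any sequence of models $(\mu,\Sigma)$ with $\E\max_{i\in\I_0}Z_i\to\infty$. Let $R_n\in\mathcal M_n$ and $\eps>0$.
\begin{enumerate}
\item[(i)] With probability tending to one, $R_n(X)\cap\I_1\subseteq R^\star(X+\eps\one_{\I_1})$.
\item[(ii)] The procedure $x\mapsto R_n(x-\eps\one)$ satisfies $\limsup_n\mathrm{FWER}\le\alpha$.
\end{enumerate}
\end{corollary}

By (i), an arbitrarily small increase of the non-null means gives $R^\star$ asymptotically at least the disjunctive, conjunctive and average power of $R_n$. Part (ii) is the sense in which equicorrelation is least favourable. After an arbitrarily small shift, validity under equicorrelation carries over to every correlation structure in which the null maximum grows.

\section{Extension to Block-Equicorrelation Structures}\label{sec:block}

Because Theorem~\ref{optimal} holds pointwise, it determines how much of the level $\alpha$ the class $\mathcal M_n$ can spend in a given model. We compute this for block structures. Unlike the block procedure of \citet{DattaDey}, our procedures know neither the blocks nor their correlations.

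Fix $K\ge1$ and $\rho_1,\dots,\rho_K\in(0,1)$. Let $\mathcal B_1,\dots,\mathcal B_K\subseteq\I$ be disjoint sets, in each of which the proportion of true nulls is bounded away from zero. For $i\in\mathcal B_j$ let $Z_i=\sqrt{\rho_j}\,W_j+\sqrt{1-\rho_j}\,\xi_i$, where all the $W_j$ and $\xi_i$ are independent $N(0,1)$ variables. Let $\mathcal J$ be the set of remaining indices, which may be empty. Assume that for some $m_n\to\infty$,
\begin{equation}\label{blockass}
\sqrt{1-\rho_j}\;b(|\mathcal B_j|)-m_n\to\theta_j\in\R\quad(1\le j\le K),\qquad \E\max_{i\in\mathcal J}Z_i-m_n\to-\infty .
\end{equation}
Thus the $\mathcal B_j$ are the blocks that compete for the maximum. The statistics in $\mathcal J$ may be arbitrarily correlated with each other and with the blocks, and may make up almost all the data. Define
\[
H=\min_{t>0}\max_{j\le K}\Big\{\theta_j-\sqrt{\rho_j}\,W_j+\rho_jt+\frac{z^2}{t}\Big\},
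\qquad
\alpha^\star=\Prob\Big(\max_{j\le K}\{\theta_j+\sqrt{\rho_j}\,W_j\}>H\Big).
\]

\begin{theorem}\label{block}
Under \eqref{blockass}, $\hat c(X)=m_n+H+o_P(1)$, and the FWER of Test Procedure~\ref{test1} tends to $\alpha^\star$. Every sequence $R_n\in\mathcal M_n$ has $\limsup_n\mathrm{FWER}\le\alpha^\star$.
\end{theorem}

If $K=1$, then $H=\theta_1+\sqrt{\rho_1}(2z-W_1)$ and $\alpha^\star=\alpha$. So the procedure is asymptotically exact whenever one block dominates.

If $K=2$ and the blocks have the same size and correlation, then $\alpha^\star=\Prob(W_1+W_2>2z)=\bar\Phi(\sqrt2z)$. This is about $0.010$ when $\alpha=0.05$. In this model no sequence of procedures in $\mathcal M_n$ is asymptotically exact.

\section{Extension to $k$-FWER}\label{sec:k}

The $k$-FWER \citep{LehmannRomano} admits an equally complete solution, with no restriction on the growth of $k$. One keeps every $k$-th order statistic. For $1\le k\le n$, put
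\[
\hat c_k(x)=\hat c\big(x_{(k)},x_{(2k)},\dots,x_{(\lfloor n/k\rfloor k)}\big).
\]

\begin{test}\label{test2}
For each $i\in\I$, reject $\mathrm H_{0i}$ if $X_i>T(\hat c_k(X))$.
\end{test}

\begin{theorem}\label{kfwer}
There is $A_0$, depending only on $\alpha$, such that the following hold for all $1\le k\le n$ and $A\ge A_0$.
\begin{enumerate}
\item[(i)] Test Procedure~\ref{test2} has $k$-FWER at most $\alpha$ for all $\mu$ and $\Sigma$.
\item[(ii)] Let $R$ be symmetric and monotone, with $k$-FWER at most $\alpha$ for all $\mu$ and $\Sigma$. If $\hat c_k(x)\ge A_0$, then $R(x)$ contains at most $k-1$ indices with $x_i\le\hat c_k(x)-\hat c_k(x)^{-1/4}$.
\end{enumerate}
\end{theorem}

The exceptions in (ii) reflect the fact that $k-1$ rejections never count as an error. The proof of (ii) uses only models in which the null statistics are equicorrelated variables, each repeated $k$ times.

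\section{Discussion}\label{sec:disc}

For one-sided Gaussian tests, the symmetric monotone procedures that control the FWER have an asymptotically greatest member. It is the same whether validity is demanded under equicorrelation or under all correlations. Its cutoff is essentially that of \citet{DattaDey}, evaluated at a number of hypotheses and a correlation that are read from the lower tail.

The results have three limitations. First, the constant $A_0$ given by the proof is far too large for numerical use, and we do not claim that the exponent $1/4$ is sharp. The theorems identify the asymptotic optimum; they do not calibrate it for moderate $n$. Second, optimality is proved only among non-randomized symmetric monotone procedures. The plug-in rule of Section~\ref{sec:prelim} lies outside this class, and under its own assumptions it avoids the term $\sqrt\rho\,(z-W)$. Third, we treat only one-sided alternatives, which leave the lower tail informative. It would be interesting to know whether anything similar holds for the false discovery proportion.

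\section*{Appendix}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] For $t\ge0$, $\;e^{-t^2/2}/\{3(1+t)\}\le\bar\Phi(t)\le e^{-t^2/2}/2$.
\item[(F2)] If $G$ is a standard normal vector and $F$ is $1$-Lipschitz, then $\Prob(F(G)-\E F(G)>h)\le e^{-h^2/2}$ for $h\ge0$.
\item[(F3)] Let $\tilde G$ be an independent copy of $G$, and let $G_\omega=G\cos\omega+\tilde G\sin\omega$. For $F$ and $h$ as above,
\[
\Prob\big(F(G_\omega)-F(G_{\omega'})>h|\omega-\omega'|\big)\le e^{-h^2/2}.
\]
\item[(F4)] If $p_{(1)}\le\dots\le p_{(N)}$ are the order statistics of independent uniform variables and $0<\beta<1$, then $\Prob(p_{(l)}\ge\beta l/N\text{ for all }l)=1-\beta$ \citep{Daniels}.
\end{enumerate}
Fact (F3) is the Maurey--Pisier argument \citep{Pisier}. For smooth $F$, the difference is $\int_{\omega'}^{\omega}\ip{\nabla F(G_t)}{G_{t+\pi/2}}\,dt$, and $G_t$ is independent of $G_{t+\pi/2}$. By Jensen's inequality, its moment generating function at $\nu$ is at most $e^{\nu^2(\omega-\omega')^2/2}$. The general case follows by smoothing.

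By (F1) and (F4), independent standard normal variables $\xi_1,\dots,\xi_N$ satisfy
\begin{equation}\label{daniels}
\Prob\Big(\xi_{(l)}\ge-b\big(N/(\beta l)\big)\text{ for all }l\le N\Big)\ge1-\beta .
\end{equation}

\subsection*{A. A Gaussian inequality}

Fix $k\le n$. For $x\in\R^n$ and an integer $l\ge1$ with $lk\le n$, let $U_l(x)$ be the $(lk)$-th largest entry of $x$, and let $U_l^+(x)$ be its positive part. Put $U_l^+(x)=0$ if $lk>n$. For $0\le\sigma\le1$ and $r>0$ define
\[
\lambda_\sigma(x)=\min_{l\ge1}\big\{U_l^+(x)^2+(1-\sigma^2)\,b(l)^2\big\}^{1/2},
\qquad
\Lambda_r(x)=\max_{0\le\sigma\le1}\{\lambda_\sigma(x)+r\sigma\}.
\]

Write $Z_i=\ip{v_i}{G}$, where $v_1,\dots,v_n\in\R^d$ are unit vectors and $G$ is standard normal. For $g\in\R^d$, the symbols $U_l(g)$, $\lambda_\sigma(g)$ and $\Lambda_r(g)$ refer to the vector $(\ip{v_i}{g})_{i\le n}$. The functions $U_l$ and $U_l^+$ are $1$-Lipschitz in $g$, and the set
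\[
\mathcal K_l(g)=\{i:\ip{v_i}{g}>U_l^+(g)\}
\]
has fewer than $lk$ elements. Let $m=\E\,U_1(G)$.

\begin{proposition}\label{key}
For each $r_0>0$ there is $m_0$, depending only on $r_0$, such that for $m\ge m_0$ and $0<r\le r_0$,
\[
\Prob\Big(U_1(G)>\Lambda_r(-G)+(1+2r)m^{-3/10}\Big)\le\bar\Phi(r/2)+\frac1m .
\]
\end{proposition}

The proof has two parts. Lemmas~\ref{L1}--\ref{L3} show that an adapted drift of energy $r^2$ cannot lift $U_1$ much above $\Lambda_r$. The reason is that a large gain from the drift forces many coordinates to lie close to the top. Lemma~\ref{L4} shows that such a drift can raise the probability of any set as much as a translation of length $r$ raises that of a half-space.

The first lemma is in the spirit of the level-set estimates of \citet{CDD}, which likewise split the field into independent parts.

\begin{lemma}\label{L1}
Let $J$ be a random index with $\Prob(J=i\mid G)\le1/k$ for all $i$. Let $a>0$, $y\ge0$, $h\ge1$ and $a^2>y^2+b(l)^2+12h^2$. Then
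\[
\Prob\big(\ip{v_J}{G}\ge a,\ U_l^+(G)\le y\big)\le\sqrt{7a}\;e^{-h^2/4}.
\]
\end{lemma}

\begin{proof}
Put $\delta=h^2/a$ and $q=\{b(l)^2+h^2\}^{1/2}$. Since $y,q,h\le a$,
\[
(y+2\delta)^2+(q+\delta)^2\le y^2+b(l)^2+12h^2<a^2 .
\]
So there is $\omega_0\in(0,\pi/2)$ with $a\cos\omega_0>y+2\delta$ and $a\sin\omega_0>q+\delta$.

Take $\tilde G$ independent of $(G,J)$, and let $f(G)$ be the conditional probability, given $G$, of the event in the lemma. As $\cos\omega_0>0$, the vectors $G$ and $G_{\omega_0}$ can be realized as conditionally independent and identically distributed given a common Gaussian component. Hence
\begin{equation}\label{square}
\{\E f(G)\}^2\le\E f(G)f(G_{\omega_0})\le\Prob\big(\ip{v_J}{G}\ge a,\ U_l^+(G_{\omega_0})\le y\big).
\end{equation}

Let $\Omega=\{\omega_0+jh^2/a^2: j\in\mathbb Z,\ |j|\le a/h\}$, which has at most $3a$ points. Consider the events
\begin{enumerate}
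\item[(a)] $|\ip{v_J}{\tilde G}|>h$;
\item[(b)] $U_l^+(G_\omega)>U_l^+(G_{\omega_0})+\delta$, for a given $\omega\in\Omega$;
\item[(c)] $J\in\mathcal K_l(G_\omega)$ and $\ip{v_J}{G_{\omega-\pi/2}}>q$, for a given $\omega\in\Omega$.
\end{enumerate}
Each has probability at most $e^{-h^2/2}$. For (a) and (b), use (F1) and (F3). For (c), the independence of $G_\omega$ and $G_{\omega-\pi/2}$ gives the bound $k^{-1}\cdot lk\,\bar\Phi(q)\le e^{-h^2/2}$.

Suppose that the last event in \eqref{square} occurs and that no event of type (a) or (b) does. Write $(\ip{v_J}{G},\ip{v_J}{\tilde G})=a'(\cos\psi,\sin\psi)$, with $a'\ge a$ and $|\psi|\le h/a$. Choose $\omega\in\Omega$ with $|\omega-\psi-\omega_0|\le h^2/a^2$. Then
\[
\ip{v_J}{G_\omega}=a'\cos(\omega-\psi)>y+\delta\ge U_l^+(G_\omega),
\qquad
\ip{v_J}{G_{\omega-\pi/2}}=a'\sin(\omega-\psi)>q .
\]
So an event of type (c) occurs. The right side of \eqref{square} is therefore at most $(1+6a)e^{-h^2/2}\le7ae^{-h^2/2}$.
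\end{proof}

The next two lemmas share the following setting. Let $(B_t)_{0\le t\le1}$ be a Brownian motion in $\R^d$ with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $u$ be progressively measurable, and suppose that
\[
\int_0^1|u_t|^2dt\le r^2\ \text{ a.s.},\qquad Y_t=B_t+\int_0^tu_{t'}\,dt' .
\]
Using randomness independent of $\mathcal F_1$, choose $J$ uniformly from the $k$ indices with the largest values of $\ip{v_i}{Y_1}$, breaking ties by label. Put
\[
S=\ip{v_J}{B_1},\qquad \Delta=\ip{v_J}{Y_1-B_1},\qquad \Delta_+=\max(\Delta,0).
\]
Note that $|\Delta|\le r$.

By Girsanov's theorem, $Y$ is a Brownian motion under an equivalent measure $\tilde\Prob$ with an $\mathcal F_1$-measurable density, and $\tilde\E(d\Prob/d\tilde\Prob)^2\le e^{r^2}$. Thus every event $\mathcal E$ satisfies
\begin{equation}\label{girsanov}
\Prob(\mathcal E)\le e^{r^2/2}\,\tilde\Prob(\mathcal E)^{1/2}.
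\end{equation}

\begin{lemma}\label{L2}
Let $\sigma\in[0,1]$, $s=\sqrt{1-\sigma^2}$, $a>0$, $y\ge0$ and $h\ge r$. If $a^2>y^2+\{s\,b(l)+9h\}^2$, then
\[
\Prob\big(\Delta_+\ge r\sigma,\ S\ge a,\ U_l^+(B_1)\le y\big)\le3e^{r^2/2-h^2/4}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: splitting time.} Define $\kappa,\tau\in(0,1)$ by $\kappa a=s\,b(l)+5h$ and $\tau^2+\kappa^2=1$. Since $y\le a$, we have $(y+4\kappa h)^2+\kappa^2a^2\le y^2+(\kappa a+4h)^2<a^2$. Hence
\begin{equation}\label{tau}
\tau a>y+4\kappa h .
\end{equation}
Put $t_0=\tau^2$ and
\[
G'=\frac{B_{t_0}}{\tau},\qquad G''=\frac{B_1-B_{t_0}}{\kappa},\qquad \tilde G=\frac{B_{t_0}-t_0B_1}{\tau\kappa}.
\]
Then $\tilde G$ is standard normal and independent of $B_1$. Also $G'=\tau B_1+\kappa\tilde G$ and $G''=\kappa B_1-\tau\tilde G$.

Let $\tilde Y=(Y_{t_0}-t_0Y_1)/(\tau\kappa)$. Under $\tilde\Prob$ it is standard normal and independent of $J$. Moreover $|\tilde Y-\tilde G|\le r\le h$, because $(\one_{[0,t_0]}-t_0)/(\tau\kappa)$ has norm one in $L^2[0,1]$. By \eqref{girsanov},
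\[
\Prob(|\ip{v_J}{\tilde G}|>2h)\le e^{r^2/2-h^2/4}.
\]
Since $\arcsin\kappa\le2\kappa$, (F3) gives
\[
\Prob\big(U_l^+(G')>U_l^+(B_1)+2\kappa h\big)\le e^{-h^2/2}.
\]

Let $\mathcal E$ be the event in the lemma with these two events removed. On $\mathcal E$, \eqref{tau} gives $\ip{v_J}{G'}\ge\tau a-2\kappa h>U_l^+(G')$. So on $\mathcal E$,
\begin{equation}\label{onE}
J\in\mathcal K_l(G')\qquad\text{and}\qquad\ip{v_J}{G''}\ge\kappa a-2h=s\,b(l)+3h .
\end{equation}
It suffices to show that $\Prob(\mathcal E)<e^{-h^2/2}$. Suppose otherwise, and let $\Q=\Prob(\,\cdot\mid\mathcal E)$.

\textbf{Step 2: a gain from the drift makes $v_J$ predictable.} Let
\[
w_t=\E[v_J\one_{\mathcal E}\mid\mathcal F_t]\big/\Prob(\mathcal E\mid\mathcal F_t),
\]
using right-continuous versions and $0/0=0$. This process is progressively measurable, $|w_t|\le1$, and $w_t=\E_\Q[v_J\mid\mathcal F_t]$. Therefore $q(t)=\E_\Q|w_t|^2$ is nondecreasing, and $\E_\Q|v_J-w_t|^2=1-q(t)$.

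If $\sigma>0$, then $\Delta\ge r\sigma$ on $\mathcal E$. As $u$ is adapted,
\[
r\sigma\le\E_\Q\Delta=\E_\Q\int_0^1\ip{w_t}{u_t}\,dt\le r\Big(\int_0^1q(t)\,dt\Big)^{1/2}.
\]
Hence $\int_0^1q\ge\sigma^2$, which is also true if $\sigma=0$. Since $q$ is nondecreasing, its average over $[t_0,1]$ is at least $\sigma^2$. Define
\[
V_i=\frac1{\kappa^2}\int_{t_0}^1|v_i-w_t|^2dt,\qquad
M_i=\frac1\kappa\int_{t_0}^1\ip{v_i-w_t}{dB_t},\qquad
M_0=\frac1\kappa\int_{t_0}^1\ip{w_t}{dB_t}.
\]
We have shown that $\E_\Q V_J\le s^2$. Note also that $\ip{v_J}{G''}=M_J+M_0$.

\textbf{Step 3: counting.} For $\nu>0$ and each $i$, the variable $\exp(\nu M_i-\nu^2V_i/2)$ has conditional $\Prob$-mean one given $\mathcal F_{t_0}$. The set $\mathcal K_l(G')$ is $\mathcal F_{t_0}$-measurable, and $\Prob(J=i\mid\mathcal F_1)\le1/k$. By \eqref{onE},
\[
\E_\Q\, e^{\nu M_J-\nu^2V_J/2}\le\frac{1}{k\,\Prob(\mathcal E)}\;\E\sum_{i\in\mathcal K_l(G')}e^{\nu M_i-\nu^2V_i/2}\le l\,e^{h^2/2}.
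\]
Jensen's inequality gives $2\nu\,\E_\Q M_J\le\nu^2s^2+b(l)^2+h^2$. Optimizing over $\nu$ yields $\E_\Q M_J\le s\,b(l)+h$.

Similarly $\E_\Q\,e^{\nu M_0}\le e^{\nu^2/2+h^2/2}$, so $\E_\Q M_0\le h$. Therefore $\E_\Q\ip{v_J}{G''}\le s\,b(l)+2h$, which contradicts \eqref{onE}.
\end{proof}

\begin{lemma}\label{L3}
If $0<r\le r_0$ and $m$ exceeds a constant depending only on $r_0$, then
\[
\Prob\Big(U_1(Y_1)>\Lambda_r(B_1)+(1+2r)m^{-3/10}\Big)\le m^{-4}.
\]
\end{lemma}

\begin{proof}
Put $h=\log m$ and $\eps=m^{-3/10}$. Consider all $(a,y,l,\sigma)$ such that $a^2\ge1$ and $y^2\ge0$ are integers not exceeding $4m^2+1$, $l$ is a power of two with $b(l)\le m^2$, and $\sigma\in\eps\mathbb Z\cap[0,1]$. There are $O(m^9)$ such points.

Discard the event of Lemma~\ref{L1} (with $G=B_1$) and the event of Lemma~\ref{L2} at every point where the respective hypothesis holds. Discard also $\{|U_1(B_1)-m|>m/3\}$. For large $m$, the discarded probability is at most $m^{-4}$. We work on the remaining event.

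Let $S'=U_1(Y_1)-\Delta$. Then $S'\le S$ and $|S'-U_1(B_1)|\le2r$, so $m/2\le S'\le2m$. Let $\sigma_*$ be the largest multiple of $\eps$ not exceeding $\Delta_+/r$, and let $\sigma=\max(\sigma_*-\eps,0)$. Then $\Delta\le r(\sigma+2\eps)$ and $1-\sigma^2\ge\eps^2$. We claim that
\begin{equation}\label{claim}
S'^2\le U_l^+(B_1)^2+(1-\sigma^2)\,b(l)^2+200h^2\eps^{-2}\qquad\text{for all }l\ge1 .
\end{equation}
This is clear if $b(l)>m^2/2$. Otherwise let $a^2=\lfloor S'^2\rfloor$ and $y^2=\lceil U_l^+(B_1)^2\rceil$, and let $l'$ be the power of two in $[l,2l)$. Then $S\ge a$, $U_{l'}^+(B_1)\le y$ and $b(l')^2\le b(l)^2+2$.

\textbf{Case 1: $\sigma_*=0$.} The event of Lemma~\ref{L1} occurs at $(a,y,l')$, so its hypothesis fails. Thus $a^2\le y^2+b(l')^2+12h^2$, which gives \eqref{claim}.

\textbf{Case 2: $\sigma_*\ge\eps$.} The event of Lemma~\ref{L2} occurs at $(a,y,l',\sigma_*)$, so
\[
a^2\le y^2+\big\{(1-\sigma_*^2)^{1/2}b(l')+9h\big\}^2\le y^2+(1-\sigma_*^2+\eps^2)\,b(l')^2+81h^2(1+\eps^{-2}).
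\]
Since $1-\sigma_*^2+\eps^2\le1-\sigma^2$, we again obtain \eqref{claim}.

By \eqref{claim}, $\lambda_\sigma(B_1)\ge S'-400h^2\eps^{-2}/m\ge S'-\eps$ for large $m$. Hence
\[
U_1(Y_1)=S'+\Delta\le\lambda_\sigma(B_1)+r\sigma+(1+2r)\eps .\qedhere
\]
\end{proof}

The next lemma represents any set as a half-space in an adapted direction. The process $\Theta_t$ in its proof comes from \citet{Eldan}; see also the martingale proof of Gaussian isoperimetry by \citet{BartheMaurey}.

\begin{lemma}\label{L4}
Let $Y$ be a Brownian motion in $\R^d$ under $\tilde\Prob$, with augmented filtration $(\mathcal F_t)$. Let $D$ be a Borel set with $p=\tilde\Prob(Y_1\in D)\in(0,1)$. There is a progressively measurable process $e$ with $\int_0^1|e_t|^2dt=1$ a.s.\ such that $\Xi=\int_0^1\ip{e_t}{dY_t}$ is $N(0,1)$ and
\[
\{Y_1\in D\}=\{\Xi>-\Phi^{-1}(p)\}\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
The continuous martingale $p_t=\tilde\Prob(Y_1\in D\mid\mathcal F_t)$ lies in $(0,1)$ for $t<1$, and tends to $\one\{Y_1\in D\}$ as $t\to1$. Let $\Theta_t=\Phi^{-1}(p_t)$, and write $dp_t=\phi(\Theta_t)\ip{g_t}{dY_t}$. It\^o's formula gives
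\[
d\Theta_t=\ip{g_t}{dY_t}+\tfrac12\Theta_t|g_t|^2dt .
\]
Let $\Gamma_t=\int_0^t|g|^2$, which is finite for $t<1$, and let $e_t=\exp(-\Gamma_t/2)\,g_t$. Then
\[
\exp(-\Gamma_t/2)\,\Theta_t=\Theta_0+\int_0^t\ip{e}{dY},\qquad\int_0^t|e|^2=1-\exp(-\Gamma_t).
\]
The stochastic integral is bounded in $L^2$, so it has a finite limit $\Xi$. Since $|\Theta_t|\to\infty$, we must have $\Gamma_t\to\infty$. Thus $\int_0^1|e|^2=1$.

It follows that $\tilde\E\exp(\nu\Xi-\nu^2/2)=1$ for all real $\nu$, so $\Xi$ is $N(0,1)$. In particular $\Theta_0+\Xi\ne0$ a.s., and its sign is that of $\Theta_t$ for $t$ near $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Let $\delta=(1+2r)m^{-3/10}$. If the proposition fails, then $\{g:U_1(g)>\Lambda_r(-g)+\delta\}$ has a Borel subset $D$ whose Gaussian measure $p$ satisfies $\bar\Phi(r/2)+1/m<p<1$.

Apply Lemma~\ref{L4} and define $\Prob$ by $d\Prob/d\tilde\Prob=\exp(r\Xi-r^2/2)$. Under $\Prob$, the process $B_t=Y_t-r\int_0^te$ is a Brownian motion, and $\Xi$ is $N(r,1)$. Therefore
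\[
\Prob(Y_1\in D)=\Phi\big(\Phi^{-1}(p)+r\big)>\Phi(r/2),\qquad\Prob(-B_1\in D)=p .
\]
So with probability greater than $1/m$, both of the following hold:
\begin{equation}\label{both}
U_1(Y_1)>\Lambda_r(-Y_1)+\delta,\qquad U_1(-B_1)>\Lambda_r(B_1)+\delta .
\end{equation}

Now apply Lemma~\ref{L3} twice with the drift $re$: to $B$ under $\Prob$, and to $-Y$ under $\tilde\Prob$. By \eqref{girsanov}, outside an event of $\Prob$-probability at most $m^{-4}+e^{r^2/2}m^{-2}<1/m$,
\begin{equation}\label{both2}
U_1(Y_1)\le\Lambda_r(B_1)+\delta,\qquad U_1(-B_1)\le\Lambda_r(-Y_1)+\delta .
\end{equation}
Thus \eqref{both} and \eqref{both2} hold together with positive probability. They give $U_1(Y_1)>U_1(-B_1)>U_1(Y_1)$, a contradiction.
\end{proof}

\subsection*{B. Proof of Theorems~\ref{valid} and~\ref{kfwer}(i)}

We first compare $\hat c_k$ with $\Lambda_{2z}$.

\begin{lemma}\label{L5}
If $\Lambda:=\Lambda_{2z}(-x)\ge2z+2$, then $\hat c_k(x)\ge\Lambda-(2+4z^2)/(\Lambda-2z)$.
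\end{lemma}

\begin{proof}
Write $\Lambda=\lambda+2z\sigma$, with $\lambda=\lambda_\sigma(-x)\ge\Lambda-2z\ge2$. Since $\lambda_1=0$, we have $s:=\sqrt{1-\sigma^2}>0$. Let $N$ be the largest integer with $s\,b(N)<\lambda$, and let $b=b(N)$. As $b(N+1)^2\le b^2+2$, we have $sb\ge\lambda-2/\lambda\ge\lambda/2$.

For $l\le N$,
\[
U_l^+(-x)^2\ge\lambda^2-s^2b(l)^2>s^2b(N/l)^2 .
\]
Hence $Nk\le n$, and $x_{(lk)}\le-s\,b(N/l)$ for $l\le N$.

By the intermediate value theorem there is $\sigma'\in[0,\sigma]$ such that $s'=\sqrt{1-\sigma'^2}$ satisfies $(s'-s)b=\sigma'z$. Then
\[
\sigma'z-s'b(N/l)\ge-s\,b(N/l)\ge x_{(lk)}\qquad(l\le N),
\]
so $(N,\sigma'^2)$ is compatible with the thinned vector. Also
\[
\sigma^2-\sigma'^2=s'^2-s^2\le2\sigma'z/b\le(\sigma+\sigma')z/b,
\]
so $\sigma-\sigma'\le z/b\le2z/\lambda$. Therefore
\[
\hat c_k(x)\ge s'b+\sigma'z=sb+2\sigma'z\ge\Lambda-(2+4z^2)/\lambda .\qedhere
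\]
\end{proof}

Theorem~\ref{valid} is the case $k=1$ of Theorem~\ref{kfwer}(i), which we now prove. There is nothing to show if $n_0<k$. Otherwise $\hat c_k(X)\ge\hat c_k((Z_i)_{i\in\I_0})$. So we may delete the false nulls, and it suffices to bound $\Prob(U_1(Z)>T(\hat c_k(Z)))$.

If $m\le A/2$, then (F2) bounds this probability by $\Prob(U_1(Z)>A)\le e^{-A^2/8}$. This is at most $\alpha$ if $A_0$ is large.

Suppose that $m>A/2$, so that $m$ is large, and let $r=2z+m^{-1/4}/2$. By Proposition~\ref{key} and (F2), outside an event of probability at most
\begin{equation}\label{budget}
\bar\Phi\big(z+m^{-1/4}/4\big)+1/m+2e^{-m^2/8},
\end{equation}
we have $m/2\le U_1(Z)\le2m$ and $U_1(Z)\le\Lambda_r(-Z)+(1+2r)m^{-3/10}$. Since $\Lambda_r\le\Lambda_{2z}+m^{-1/4}/2$, it follows that $\Lambda_{2z}(-Z)\ge m/3$. Lemma~\ref{L5} now gives
\[
U_1(Z)\le\hat c_k(Z)+m^{-1/4}/2+O(m^{-3/10})\le\hat c_k(Z)+(2m)^{-1/4}.
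\]
If $\max(\hat c_k(Z),A)\le2m$, the right side is at most $T(\hat c_k(Z))$. Otherwise $U_1(Z)\le2m\le T(\hat c_k(Z))$. So the $k$-FWER is at most \eqref{budget}, which is below $\alpha$ for large $m$. All constants depend only on $\alpha$.\qed

\subsection*{C. Proof of Theorems~\ref{optimal} and~\ref{kfwer}(ii)}

By symmetry, assume that $x_1\le\dots\le x_n$. Let $c=\hat c_k(x)\ge A_0$ be attained at $(N,\rho)$. Suppose that $R(x)$ contains a set $D$ of $k$ indices with $x_i\le c-c^{-1/4}$. We construct a model in which the $k$-FWER of $R$ exceeds $\alpha$.

Put
\[
\sigma=\sqrt\rho,\quad s=\sqrt{1-\rho},\quad b=b(N),\quad\eps=c^{-1/4}/4 .
\]
For large $A_0$ we have $sb=c-\sigma z\ge c/2$, so $\rho<1$. Let $\eta=\eps/s$, so that $\eps\le\eta\le b/c$, and let
\[
N'=\big\lfloor c^{-1}e^{(b-\eta)^2/2}\big\rfloor .
\]
Then $(2c)^{-1}e^{(b-\eta)^2/2}\le N'\le N$.

Let the true null statistics be $Y_l=\sigma W+s\xi_l$ for $l\le N'$, each repeated $k$ times. Let the other $n-N'k$ statistics be $\sigma W+s\xi_i'$ plus a common mean. Here $W$ and all $\xi_l,\xi_i'$ are independent $N(0,1)$ variables. Choose the mean so large that all the non-null statistics exceed $x_n$ with probability at least $1-1/c$. When $k=1$, this is an equicorrelated model.

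\textbf{The lower tail.} For $l\le N'$,
\[
b(N/l)-b(cN'/l)=\frac{b^2-b(cN')^2}{b(N/l)+b(cN'/l)}\ge b-b(cN')\ge\eta .
\]
So by \eqref{daniels}, with probability at least $1-1/c$ we have $\xi_{(l)}\ge\eta-b(N/l)$ for all $l\le N'$.

\textbf{The maximum.} By (F1),
\[
\Prob(\xi_{(N')}<b-3\eta)\le\frac1{N'\bar\Phi(b-3\eta)}\le6c(1+b)e^{-2\eta(b-2\eta)}\le6c(1+b)e^{-\eps b}\le\frac1c
\]
for large $A_0$, because $b\ge c/2$.

These three favourable events and $\{W\ge z-\eps\}$ occur together with probability at least $\bar\Phi(z-\eps)-3/c$. This exceeds $\alpha$ for large $A_0$. When they all occur, \eqref{compat} gives
\begin{equation}\label{dominate}
Y_{(l)}\ge\sigma z-s\,b(N/l)\ge x_{lk}\quad(l\le N'),\qquad Y_{(N')}\ge c-4\eps=c-c^{-1/4}.
\end{equation}

Choose a set $D'$ of size $N'k$ with
\[
D\cup\{1,\dots,(N'-1)k\}\subseteq D'\subseteq D\cup\{1,\dots,N'k\}.
\]
For $l<N'$, match the indices $(l-1)k+1,\dots,lk$ with the copies of $Y_{(l)}$. The other $k$ indices of $D'$ satisfy $x_i\le c-c^{-1/4}$, since $x_{N'k}\le z$. Match them with the copies of $Y_{(N')}$. Match the indices outside $D'$ with the non-null statistics.

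By \eqref{dominate}, this permutation of $x$ is coordinatewise at most the observed vector, and it sends $D$ into the true nulls. Symmetry and monotonicity force $k$ false rejections. This happens with probability greater than $\alpha$, a contradiction.\qed

\subsection*{D. Proof of Corollary~\ref{transfer}}

Let $Z^0=(Z_i)_{i\in\I_0}$ and $k=1$. Lemma~\ref{L3} with $u=0$ and $r=2z$, together with (F2), shows that $\Lambda_{2z}(-Z^0)\to\infty$ in probability. By Lemma~\ref{L5}, $\hat c(X)\ge\hat c(Z^0)\to\infty$ in probability. We may therefore assume that $\hat c(X)\ge\max\{A,(2/\eps)^4\}$.

If $i\in R_n(X)$, then Theorem~\ref{optimal} gives
\[
X_i+\eps>T(\hat c(X))\ge T(\hat c(X+\eps\one_{\I_1})).
\]
This proves (i).

Since $\hat c(X-\eps\one)\ge\hat c(X)$, the same argument shows that $i\in R_n(X-\eps\one)$ implies $X_i>T(\hat c(X-\eps\one))\ge T(\hat c(X))$. Thus $R_n(X-\eps\one)\subseteq R^\star(X)$, and (ii) follows from Theorem~\ref{valid}.\qed

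\subsection*{E. Proof of Theorems~\ref{exact} and~\ref{block}}

Theorem~\ref{exact} is the case $K=1$, $\mathcal J=\emptyset$ of Theorem~\ref{block}, because $\Phi^{-1}(1-1/n)-b(n)\to0$. To prove the latter, take $k=1$ and write $s_j=\sqrt{1-\rho_j}$ and $D_j=\theta_j-\sqrt{\rho_j}\,W_j$.

The function $\sum_j\pi_j(D_j+\rho_jt)+z^2/t$ is linear in the probability vector $\pi$ and convex in $t>0$. The minimax theorem therefore gives
\begin{equation}\label{dual}
H=\max_\pi\Big\{\sum_j\pi_jD_j+2z\Big(\sum_j\pi_j\rho_j\Big)^{1/2}\Big\}.
\end{equation}

\textbf{Step 1: the lower bound on $\hat c(X)$.} Fix $j$. Let $n'$ be the number of true nulls in $\mathcal B_j$, let $\xi_{(l)}$ be the order statistics of their $\xi_i$, and let $N=\lfloor n'/\log n'\rfloor$.

We have $\max_ln'\Phi(\xi_{(l)})/l=O_P(1)$, by the representation of uniform order statistics through exponential partial sums and the strong law of large numbers. By (F1), $\Phi(-b(N/l))\ge l/\{3N(1+b(N))\}$. Since $Nb(N)=o(n')$, with probability tending to one
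\[
\xi_{(l)}\le-b(N/l)\qquad\text{for all }l\le N .
\]

Put $a=s_jb(N)=m_n+\theta_j+o(1)$, $a_l=s_jb(N/l)$ and $w=\sqrt{\rho_j}\,W_j$. Then $a_l^2=a^2-s_j^2b(l)^2$ and $0\le a-a_l\le s_j^2b(l)^2/a$. On the above event, for $l\le N$,
\[
U_l^+(-X)^2\ge(a_l-w)^2-w^2\ge(a-w)^2-w^2-s_j^2b(l)^2\,(1+2|w|/a).
\]
Fix $\rho_j'\in(0,\rho_j)$. With probability tending to one, $s_j^2(1+2|w|/a)\le1-\rho_j'$, and $(1-\rho_j')b(l)^2\ge(a-w)^2$ for all $l>N$. Hence
\[
\lambda_{\sqrt{\rho_j'}}(-X)\ge m_n+D_j-o_P(1).
\]

The map $\rho\mapsto\lambda_{\sqrt\rho}(-X)$ is a minimum of concave functions, so it is concave. Evaluate it at $\sum_j\pi_j\rho_j'$, maximize over $\pi$, and then let each $\rho_j'\uparrow\rho_j$. By \eqref{dual} and Lemma~\ref{L5},
\[
\hat c(X)\ge m_n+H-o_P(1).
\]

\textbf{Step 2: the upper bound.} Fix $t\ge0$ and let $l=\lceil e^{tm_n}\rceil$. Among the $l$ smallest entries of $Z$, either one is in $\mathcal J$ or at least $l/K$ are in one block. Apply \eqref{daniels} with $\beta=1/m_n$ in each block, and note that
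\[
s_j\,b\big(Km_n|\mathcal B_j|/l\big)=m_n+\theta_j-s_j^2t+o(1).
\]
The set $\mathcal J$ is negligible by \eqref{blockass} and (F2). Since $X\ge Z$,
\begin{equation}\label{profile}
-X_{(l)}\le m_n+\max_j\{D_j-s_j^2t\}+o_P(1).
\end{equation}

The case $t=0$, the bound $\hat c(X)\le\max(z,2z-X_{(1)})$ and Step 1 show that $c:=\hat c(X)=m_n+O_P(1)$. Let $(N,\rho)$ attain $c$, and now fix $t>0$. As $b(N)\ge c-z$, we have $l\le N$ with probability tending to one. Then \eqref{compat} gives
\[
-X_{(l)}\ge\big\{(c-\sqrt\rho\,z)^2-(1-\rho)b(l)^2\big\}^{1/2}-\sqrt\rho\,z=c-2\sqrt\rho\,z-(1-\rho)t+o_P(1).
\]
Combine this with \eqref{profile} and $2\sqrt\rho\,z-\rho t\le z^2/t$ to obtain
\[
c\le m_n+\max_j\{D_j+\rho_jt\}+z^2/t+o_P(1).
\]

The minimum defining $H$ is attained in the interval $[z,\,z/\min_j\sqrt{\rho_j}]$. There the function being minimized has a deterministic Lipschitz constant. Taking finer and finer finite sets of values of $t$ gives $\hat c(X)\le m_n+H+o_P(1)$.

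\textbf{Step 3: the error rates.} The maximum of $n'$ independent standard normal variables is $b(n')+o_P(1)$. Therefore
\[
\max_{i\in\I_0}X_i-\hat c(X)=\max_j\{\theta_j+\sqrt{\rho_j}\,W_j\}-H+o_P(1).
\]
The limiting variable increases strictly when the same positive constant is added to every $W_j$, so it has no atoms. Since $\hat c(X)\to\infty$ in probability, the FWER of each of the cutoffs $T(\hat c(X))$ and $\hat c(X)-\hat c(X)^{-1/4}$ tends to $\alpha^\star$. The first is Test Procedure~\ref{test1}. By Theorem~\ref{optimal}, with probability tending to one the second rejects everything that $R_n$ rejects.\qed

\end{document}
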